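\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Short Analysis of Empirical Policy Evaluation with Supergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vial and Subramanian showed that exploring backward along a known supergraph can evaluate a policy on $S$ states with as few as $O(\log S)$ samples on average. We give a short proof. Once the samples are fixed in advance, their algorithm solves a single linear system, and its accuracy and sample complexity follow from Hoeffding's and Markov's inequalities, respectively. We recover all three of their theorems with equal or better constants, and we show that the average-case $O(\log S)$ can be lowered to $O(1)$.
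\end{abstract}

\section{Introduction} \label{secIntro}

Many reinforcement learning methods alternate between evaluating a policy and improving it. In a finite Markov decision process, a fixed policy determines a row stochastic matrix $Q$ on the states $\mathcal{S}=\{1,\ldots,S\}$ and a cost vector $c\in\R_+^S$. Given a discount factor $\alpha\in(0,1)$, evaluating the policy means finding its \textit{value function}
\[
v=(1-\alpha)\sum_{t=0}^\infty\alpha^tQ^tc .
\]
In \textit{empirical policy evaluation} (EPE), $c$ is known, but $Q$ is available only through a sampler, which returns a fresh draw from $Q(s,\cdot)$ for any requested $s$. The goal is to approximate $v$ with few draws.

Simulating forward from every state, as in \citet{haskell2016empirical}, takes at least $S$ draws. So does the plug-in approach, which estimates every row of $Q$ \citep{azar2013,pananjady2019}. \citet{vial2020} showed how to do better given a \textit{supergraph}, meaning a matrix $A\in\{0,1\}^{S\times S}$ such that
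\begin{equation}\label{eqSuper}
Q(s,s')>0\ \Rightarrow\ A(s,s')=1 .
\end{equation}
Their algorithm \texttt{Backward-EPE}, adapted from a PageRank estimator of \citet{andersen2008}, starts at the costly states, follows the edges of $A$ in reverse, and samples only the rows it meets. Their main result has two halves: for constant accuracy, $O(\log S)$ draws per row are enough; and for sparse random costs on a sparse supergraph, only $O(1)$ rows are met on average. They also prove a relative-plus-absolute error bound for a second algorithm, \texttt{Bidirectional-EPE}.

The apparent difficulty is that the set of sampled rows depends on the samples. The original proof, which is the only one we know of, deals with this after the run has ended. It fills in the missing rows, proves an invariant retroactively for the completed matrix, and exchanges that matrix for an independent copy. It then obtains accuracy by truncating the series for $v$, telescoping differences of matrix powers, and taking a union bound over states and times.

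We instead draw the samples before the run begins. There is then a single empirical matrix $P$, independent of the costs, and the error of the output $\hat v$ is given exactly by
\begin{equation}\label{eqError}
v-\hat v=M_P\Big(r+\frac{\alpha}{1-\alpha}(Q-P)v\Big),
\end{equation}
where $M_P$ is row stochastic and $r$ is a residual that the stopping rule makes small. None of the steps listed above is needed. Section \ref{secBackward} obtains both halves of the main result in this way; the complete proof is Appendices \ref{proofInvariant}--\ref{proofEncountered}, and it uses only Hoeffding's and Markov's inequalities. Identity \eqref{eqError} also shows that most rows cannot cause a large error, which removes the factor $\log S$ in the average case. Section \ref{secBidirectional} treats \texttt{Bidirectional-EPE}, and Section \ref{secFuture} lists what we leave open. The individual tools are standard, and Appendix \ref{appExisting} gives the source of each. Our contribution is to show that they suffice for this adaptive algorithm.

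\textbf{Commonly-used notation:} Inequalities and absolute values of vectors and matrices are entrywise, and a scalar compared with a vector stands for a constant vector. The $s$-th standard basis vector is $e_s$. We put $N_{in}(s)=\{s':A(s',s)=1\}$ and $\bar d=\frac1S\sum_s|N_{in}(s)|$. For a row stochastic matrix $B$, we let
\[
M_B=(1-\alpha)(I-\alpha B)^{-1}=(1-\alpha)\sum_{t=0}^\infty\alpha^tB^t ,
\]
which is again row stochastic. In particular, $v=M_Qc$ and $0\le v\le\|c\|_\infty$.

\section{Backward empirical policy evaluation} \label{secBackward}

Algorithm \ref{algBackward} is \texttt{Backward-EPE} written in vector form. We call an iteration of its loop a \textit{push} at $s$. Unless we say otherwise, $\hat v$, $r$, $U$ and $\hat Q$ denote final values. The algorithm draws $n|U|$ samples.

\begin{algorithm}[ht]
\caption{\texttt{Backward-EPE} \citep{vial2020}} \label{algBackward}
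\KwIn{Sampler for $Q$; $c$; $\alpha$; $A$; tolerance $\epsilon>0$; integer $n\ge1$}
$\hat v=0$, $r=c$, $U=\emptyset$, $\hat Q=0$\;
\While{$\|r\|_\infty>\epsilon$}{
Pick $s$ uniformly among the maximizers of $r$, and let $x=r(s)$\;
\For{$s'\in N_{in}(s)\setminus U$}{
Set $\hat Q(s',\cdot)$ to the empirical law of $n$ draws from $Q(s',\cdot)$, and add $s'$ to $U$\;
}
$\hat v\leftarrow\hat v+(1-\alpha)xe_s$, \quad $r\leftarrow r-xe_s+\alpha x\hat Qe_s$\;
}
\KwOut{$\hat v$}
\end{algorithm}

For the analysis, generate independent states $X_{s,i}\sim Q(s,\cdot)$ for all $s\in\mathcal{S}$ and $i\le n$, independently of the costs and the tie-breaking, and set
\[
P(s,s')=\frac1n\,\big|\{i:X_{s,i}=s'\}\big| .
\]
When the algorithm asks for draws at $s$, give it $X_{s,1},\ldots,X_{s,n}$. The law of the run is unchanged: each state is requested at most once, and given everything the algorithm has seen, the samples at unrequested states still have their original law. Note that $P$ is row stochastic and vanishes wherever $Q$ does. Although the algorithm reads only part of $P$, it behaves as if it knew all of it.

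\begin{lemma}\label{lemInvariant}
Algorithm \ref{algBackward} terminates with $\hat v\ge0$, $0\le r\le\epsilon$, and
\begin{equation}\label{eqInvariant}
\hat v+M_Pr=M_Pc .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{proofInvariant}.
\end{proof}

The first half of the main result concerns accuracy. The point is that $v$ is itself a value function for $P$, with a perturbed cost vector, and each entry of the perturbation is a centered average of $n$ independent variables.

\begin{theorem}\label{thmAccuracy}
Let $\epsilon,\delta>0$. Then $\P(\|\hat v-v\|_\infty\ge2\epsilon)\le\delta$ whenever
\begin{equation}\label{eqN}
n\ge\frac{\alpha^2\|c\|_\infty^2}{2\epsilon^2(1-\alpha)^2}\log\frac{2S}{\delta}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{proofAccuracy}.
\end{proof}

\citet{vial2020} reach the same conclusion under the condition
\[
n\ge\frac{2\alpha^2\|c\|_\infty^2}{\epsilon^2(1-\alpha)^2}\log\left(\frac{2S}{\delta}\left\lceil\frac{\log(4\|c\|_\infty/\epsilon)}{1-\alpha}\right\rceil\right).
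\]
The conclusion is trivial if $\delta\ge1$, and also if $\|c\|_\infty\le\epsilon$, since then $\hat v=0$. In all other cases their threshold is at least four times \eqref{eqN}, so Theorem \ref{thmAccuracy} implies their statement.

The second half bounds the number of sampled rows when the costs are random and the other inputs are fixed. A state can be pushed only if its value under $P$ is at least $(1-\alpha)\epsilon$, and Markov's inequality bounds the chance of this.

\begin{theorem}\label{thmEncountered}
Run Algorithm \ref{algBackward} on a random cost vector $C\in\R_+^S$ with $\E C(s)\le\bar c$ for all $s$. Then
\[
\E|U|\le\frac{S\bar c\bar d}{\epsilon(1-\alpha)} .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{proofEncountered}.
\end{proof}

The original statement is the case $\bar c=\beta\,\E\|C\|_1/S$ with $\beta\ge1$. Combining the two theorems gives the overall sample complexity. Part (a) below is the corollary of \citet{vial2020}, and part (b) sharpens its average-case bound.

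\begin{corollary}\label{corBinary}
Let $C$ be uniform on the binary vectors with exactly $H\ge1$ ones. Let $\epsilon,\delta\in(0,1)$, and put $\theta=(1-\alpha)\epsilon$ and $K=\min\{H\bar d/\theta,S\}$. Then Algorithm \ref{algBackward} draws at most $nK$ samples in expectation. Moreover:
\begin{enumerate}
\item[(a)] if $n\ge\frac{\alpha^2}{2\theta^2}\log\frac{2S}{\delta}$, then $\P(\|\hat v-v\|_\infty\ge2\epsilon\mid C)\le\delta$;
\item[(b)] if $n\ge\frac{\alpha^2}{2\theta^2}\log\frac{2K}{\delta}$, then $\P(\|\hat v-v\|_\infty\ge2\epsilon)\le\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{proofBinary}.
\end{proof}

For constant $\alpha,\epsilon,\delta$, part (a) gives $O(\min\{H\bar d,S\}\log S)$ samples, which is $O(\log S)$ when $H\bar d=O(1)$. In that regime, part (b) gives $O(1)$ samples. The difference is that (b) averages the failure probability over $C$, just as both parts average the sample count.

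\section{Bidirectional empirical policy evaluation} \label{secBidirectional}

The second algorithm of \citet{vial2020}, modeled on \citet{lofgren2016}, adds a Monte Carlo estimate of the residual term to $\hat v$. It is restated as Algorithm \ref{algBidirectional}. To draw from $M_R(s,\cdot)$, it walks from $s$ according to $R$, stops before each step with probability $1-\alpha$, and returns the last state. These walks use fresh randomness.

\begin{algorithm}[ht]
\caption{\texttt{Bidirectional-EPE} \citep{vial2020}} \label{algBidirectional}
\KwIn{Sampler for $Q$; $c$; $\alpha$; $A$; tolerance $\epsilon>0$; integers $n_B,n_F\ge1$}
Run Algorithm \ref{algBackward} with $n=n_B$\;
Let $R(s,\cdot)=\hat Q(s,\cdot)$ for $s\in U$ and $R(s,\cdot)=Q(s,\cdot)$ for $s\notin U$\;
\For{$s\in\mathcal{S}$}{
Draw $Z_{s,1},\ldots,Z_{s,n_F}$ independently from $M_R(s,\cdot)$\;
$\hat v_{BD}(s)=\hat v(s)+\frac1{n_F}\sum_{i=1}^{n_F}r(Z_{s,i})$\;
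}
\KwOut{$\hat v_{BD}$}
\end{algorithm}

The matrices $R$ and $P$ act identically on $\hat v$, so Lemma \ref{lemInvariant} covers this algorithm too. It remains to compare $M_Rc$ with $v$ and to bound the Monte Carlo error.

\begin{theorem}\label{thmBidirectional}
Let $c\ne0$, $\epsilon_{rel}\in(0,1)$ and $\epsilon_{abs},\delta>0$. Let $q$ be the smallest positive entry of $Q$, and let $T=\lceil\log(2\|c\|_\infty/\epsilon_{abs})/(1-\alpha)\rceil$. Suppose that
\[
n_B\ge\frac{3T^2\log(4S^2/\delta)}{q\,(\log(1+\epsilon_{rel}/2))^2},\qquad
n_F\ge\frac{18\,\epsilon\log(4S/\delta)}{\epsilon_{rel}\,\epsilon_{abs}} .
\]
Then with probability at least $1-\delta$, we have $|\hat v_{BD}(s)-v(s)|\le\epsilon_{rel}v(s)+\epsilon_{abs}$ for all $s\in\mathcal{S}$.
\end{theorem}
\begin{proof}
See Appendix \ref{proofBidirectional}.
\end{proof}

The original theorem has the same condition on $n_B$ and a stricter one on $n_F$, with $324/\epsilon_{rel}^2$ in place of $18/\epsilon_{rel}$.

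\section{Future directions} \label{secFuture}

By Lemma \ref{lemInvariant}, $\hat v$ is always within $\epsilon$ of the plug-in estimate $M_Pc$. Every $l_\infty$ bound for the plug-in estimate therefore transfers to \texttt{Backward-EPE} with an additive loss of $\epsilon$, including the variance-dependent bounds of \citet{pananjady2019}. We have not determined the optimal dependence of the total sample count on $\alpha$ and $\epsilon$.

Our argument needs each row to be estimated only once. \citet{vial2020} also propose a variant that resamples at every push. That variant is not driven by a single matrix $P$, and we do not analyze it.

\appendix

\section{Existing analyses} \label{appExisting}

Both algorithms, and the original forms of Theorems \ref{thmAccuracy}, \ref{thmEncountered} and \ref{thmBidirectional}, are due to \citet{vial2020}. Our comparisons refer to their arXiv text, and we assume none of its results. The ideas in our proofs have the following sources.

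Drawing samples in advance is the usual way to handle adaptive sampling, for instance in the reward-stack model of bandits \citep{lattimore2020}. Vial and Subramanian use a related fact, that their completed matrix has the law of an offline estimate. Starting from $P$ makes both of those matrices unnecessary.

For a known transition matrix, \eqref{eqInvariant} is the invariant of \citet{andersen2008}. We verify it by viewing a push as a coordinate step for a linear system, a familiar viewpoint in the PageRank literature \citep[e.g.][]{chen2023,kwok2025}. In reinforcement learning, such steps go back at least to prioritized sweeping \citep{moore1993}. \citet{avrachenkov2026} relate the two families of methods when the transitions are known.

Writing the plug-in error in terms of $(Q-P)v$ and applying Hoeffding's inequality is standard when every row is sampled; see \citet{azar2013} and the crude value bounds of \citet{agarwal2020}. The averaging in Theorem \ref{thmEncountered}, and the observation that only states of large value are pushed, come from Theorems 2 and 3 of \citet{lofgren2013}.

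In Appendix \ref{proofBidirectional}, the entrywise comparison up to time $T$ is Vial and Subramanian's idea. We replace their separate upper and lower estimates by one matrix inequality, and their two cases for the forward stage by one use of Bernstein's inequality.

\section{Proof of Lemma \ref{lemInvariant}} \label{proofInvariant}

When a push at $s$ updates $r$, we have $\hat Qe_s=Pe_s$. Indeed, these columns agree on the current set $U$, and both vanish outside it, by \eqref{eqSuper} and $N_{in}(s)\subset U$. So the push adds $(1-\alpha)xe_s$ to $\hat v$ and subtracts $x(I-\alpha P)e_s$ from $r$. Since $M_P(I-\alpha P)=(1-\alpha)I$, the vector $\hat v+M_Pr$ keeps its initial value $M_Pc$.

As $x=r(s)$, both $\hat v$ and $r$ stay nonnegative, and hence $\hat v\le M_Pc$ throughout. Each push raises an entry of $\hat v$ by more than $(1-\alpha)\epsilon$, so the loop ends, and then $r\le\epsilon$. \qed

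\section{Proof of Theorem \ref{thmAccuracy}} \label{proofAccuracy}

We may assume $c\ne0$. Let $\xi=\frac{\alpha}{1-\alpha}(Q-P)v$. From $(I-\alpha Q)v=(1-\alpha)c$ we get $(I-\alpha P)v=(1-\alpha)(c+\xi)$, that is, $v=M_P(c+\xi)$. By \eqref{eqInvariant}, $v-\hat v=M_P(r+\xi)$, which is \eqref{eqError}. Since $M_P$ is row stochastic,
\begin{equation}\label{eqPointwise}
\|\hat v-v\|_\infty\le\epsilon+\|\xi\|_\infty .
\end{equation}
Now $(Pv)(s)=\frac1n\sum_iv(X_{s,i})$ is an average of $n$ independent variables in $[0,\|c\|_\infty]$ with mean $(Qv)(s)$. Hoeffding's inequality \eqref{eqHoeffding} gives
\begin{equation}\label{eqRow}
\P(|\xi(s)|\ge\epsilon)\le2\exp\left(-\frac{2n\epsilon^2(1-\alpha)^2}{\alpha^2\|c\|_\infty^2}\right).
\end{equation}
By \eqref{eqN} this is at most $\delta/S$, and a union bound over $s$ finishes the proof. \qed

\section{Proof of Theorem \ref{thmEncountered}} \label{proofEncountered}

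If $s$ is ever pushed, then $(M_PC)(s)\ge\hat v(s)\ge(1-\alpha)\epsilon$ by \eqref{eqInvariant}. Since $M_P$ is row stochastic and independent of $C$, we have $\E[M_PC]=\E[M_P]\,\E[C]\le\bar c$. By Markov's inequality, $s$ is pushed with probability at most $\bar c/((1-\alpha)\epsilon)$. Finally, $U$ is the union of $N_{in}(s)$ over the pushed states $s$, so
\[
\E|U|\le\sum_s|N_{in}(s)|\,\frac{\bar c}{(1-\alpha)\epsilon}=\frac{S\bar c\bar d}{\epsilon(1-\alpha)},
\]
as claimed. \qed

\section{Proof of Corollary \ref{corBinary}} \label{proofBinary}

Here $\|C\|_\infty=1$ and $\E C(s)=H/S$. Theorem \ref{thmEncountered} and $|U|\le S$ give $\E|U|\le K$. Theorem \ref{thmAccuracy}, applied conditionally on $C$, gives (a).

For (b), let $V$ be the union of $N_{in}(s)$ over the states with $v(s)\ge\theta$. This set is determined by $C$. Since $\E v(s)=H/S$, Markov's inequality gives $\E|V|\le K$, as in Appendix \ref{proofEncountered}. If $s\notin V$, then by \eqref{eqSuper} both $Q(s,\cdot)$ and $P(s,\cdot)$ are supported on states where $0\le v<\theta$, so $|\xi(s)|\le\alpha\theta/(1-\alpha)<\epsilon$. The union bound is thus needed only over $V$, and \eqref{eqPointwise} and \eqref{eqRow} yield
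\[
\P(\|\hat v-v\|_\infty\ge2\epsilon\mid C)\le|V|\,\delta/K .
\]
Taking expectations proves (b). \qed

\section{Proof of Theorem \ref{thmBidirectional}} \label{proofBidirectional}

If $s$ was pushed, the columns $Re_s$ and $Pe_s$ agree on $U$ and vanish outside it. Since $\hat v$ is supported on pushed states, $R\hat v=P\hat v$. Hence \eqref{eqInvariant}, which says $(I-\alpha P)\hat v=(1-\alpha)(c-r)$, also holds with $R$ in place of $P$:
\begin{equation}\label{eqU}
u:=M_Rc=\hat v+M_Rr .
\end{equation}
Put $\eta(s)=(\epsilon_{rel}v(s)+\epsilon_{abs})/2$. It suffices to show that $|u-v|\le\eta$ and $|\hat v_{BD}-u|\le\eta$ both hold with probability at least $1-\delta$.

\textbf{Backward stage.} If $T\le0$, then $|u-v|\le\|c\|_\infty\le\epsilon_{abs}/2$ always. Otherwise, let $\lambda=\log(1+\epsilon_{rel}/2)/T<1$. For each positive entry of $Q$, \eqref{eqBernstein} with $b=1$ and $\mu=Q(s,s')$ gives
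\[
\P\big(|P(s,s')-Q(s,s')|\ge\lambda Q(s,s')\big)\le2e^{-n_B\lambda^2q/3}\le\frac{\delta}{2S^2}.
\]
So with probability at least $1-\delta/2$, we have $|R-Q|\le|P-Q|\le\lambda Q$. On this event, expanding $R^t=(Q+(R-Q))^t$ shows that for $t<T$,
\[
|R^t-Q^t|\le\big((1+\lambda)^t-1\big)Q^t\le(e^{\lambda T}-1)Q^t=\frac{\epsilon_{rel}}2Q^t .
\]
For $t\ge T$ we use $|(R^t-Q^t)c|\le\|c\|_\infty$. Summing with weights $(1-\alpha)\alpha^t$ and using $\alpha^T\le e^{-(1-\alpha)T}$, we obtain
\[
|u-v|\le\frac{\epsilon_{rel}}2v+\alpha^T\|c\|_\infty\le\eta .
\]

\textbf{Forward stage.} Condition on any outcome of the backward stage with $|u-v|\le\eta$, and fix $s$. The variables $r(Z_{s,i})$ are independent and lie in $[0,\epsilon]$. By \eqref{eqU}, their mean is
\[
(M_Rr)(s)\le u(s)\le v(s)+\eta(s)\le3\eta(s)/\epsilon_{rel},
\]
and their average differs from this mean by $\hat v_{BD}(s)-u(s)$. So \eqref{eqBernstein}, with $b=\epsilon$ and $\mu=3\eta(s)/\epsilon_{rel}$, bounds the conditional probability of $|\hat v_{BD}(s)-u(s)|\ge\eta(s)$ by
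\[
2\exp\left(-\frac{n_F\epsilon_{rel}\eta(s)}{9\epsilon}\right)\le2\exp\left(-\frac{n_F\epsilon_{rel}\epsilon_{abs}}{18\epsilon}\right)\le\frac{\delta}{2S}.
\]
After a union bound over $s$, the two stages together fail with probability at most $\delta$. \qed

\section{Chernoff bounds} \label{appChernoff}

We use two textbook inequalities \citep[Chapter 2]{boucheron2013}. Let $\bar W$ be the average of $n$ independent, identically distributed variables in $[0,b]$ with mean $m$ and variance $\sigma^2$, and let $z>0$. Hoeffding's inequality states that
\begin{equation}\label{eqHoeffding}
\P(|\bar W-m|\ge z)\le2\exp(-2nz^2/b^2).
\end{equation}
Bernstein's inequality bounds the same probability by $2\exp(-nz^2/(2\sigma^2+2bz/3))$. Since $\sigma^2\le bm$, it implies
\begin{equation}\label{eqBernstein}
\P(|\bar W-m|\ge z)\le2\exp\left(-\frac{nz^2}{3b\mu}\right)\quad\text{for every }\mu\ge\max\{m,z\}.
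\end{equation}

\end{document}
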